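# On the cost of isotropic Fourier sampling for Haar-sparse images

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for multilevel Fourier sampling of Haar-sparse signals commonly contain a product of two logarithms. We show that for two-dimensional images, isotropic random sampling and unweighted $\ell^1$ minimization, both are needed in the worst case.

Our first example is the $N\times N$ image of one vertical edge, placed at one third of the width. It has $s=N$ nonzero Haar coefficients. Suppose that frequencies are drawn independently, with probability inversely proportional to their maximum norm, so that each band is sampled in proportion to its local sparsity. As $N\to\infty$, exact recovery has a sharp threshold at $\frac13s(\log_2N)^2$ samples. After a random permutation of the coefficients within the levels, $O(s\log N)$ samples suffice.

Our second example needs order $s\log^2N$ samples however they are divided among the dyadic bands. For this image, knowledge of the local sparsities saves at most a constant factor, and Gaussian sampling is better by a factor of order $\log N$.

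## 1 Introduction

In compressed sensing one reconstructs a sparse vector $x$ from a subset $\Omega$ of the entries of $Ux$, where $U$ is unitary, by solving

$$\min_z\|z\|_1\quad\text{s.t.}\quad P_\Omega Uz=P_\Omega Ux \tag{1.1}$$

over complex vectors $z$. We say that $x$ is *recovered* if it is the only minimiser.

Roman, Bastounis, Adcock and Hansen [14] study the case in which $U$ maps wavelet coefficients to Fourier coefficients. Their *flip tests* indicate that recovery survives when coefficients are moved within their levels, which supports the sparsity in levels model of [2]. They also prove that, for one-dimensional Haar wavelets, a multilevel scheme succeeds with probability $1-s\epsilon$ using $O(s\log(\epsilon^{-1})\log N)$ samples beyond a fully sampled first level [14, Theorem 3.2]. Here $s$ is the total sparsity. Since $\epsilon$ must be smaller than $1/s$, the oversampling factor is $\log s\cdot\log N$.

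The experiments in [14] also treat two-dimensional images. This suggests two questions.

(1) *For images, is the required number of samples unchanged, up to constants, by flips in levels?*

(2) *Can one of the two logarithms be removed by dividing the samples well among the bands?*

Both answers are negative. Section 2 finds the exact recovery threshold for a straight edge and shows that a random flip lowers it by a factor of order at least $\log N$. Section 3 gives a lower bound that holds for every allocation of the samples.

The cause is that Haar wavelets jump along horizontal and vertical lines. In two dimensions, a coarse wavelet can therefore be as large as a fine one at a high frequency on a coordinate axis. The sampling errors of about $\log N$ bands accumulate in each coarse coefficient, and the maximum over those coefficients costs a second logarithm.

The closest earlier work concerns coherence. Krahmer and Ward [11] bounded the local coherences of the planar Fourier–Haar matrix. Jones, Adcock and Hansen [10] showed that isotropic orderings of the frequencies give optimal coherence decay in two dimensions, while the axes prevent this for Haar wavelets in three. Sufficient conditions for recovery in levels appear in [2, 12], and for random signs or supports in [1, 16].

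As for lower bounds, Dirac combs force one logarithm for a fixed vector [7]. Two logarithms are necessary when randomly sampled Walsh matrices must recover all sparse vectors at once [3]. Our lower bounds concern a single image, and in Section 3 the allocation may even depend on that image. We know of no earlier lower bound of order $s\log^2N$ of this kind.

The results are asymptotic and concern (1.1) in two dimensions. They give no lower bound for the one-dimensional theorem of [14], or for other decoders.

## 2 Is recovery invariant under flips in levels?

Let $N=2^r$ and $e(\theta)=\mathrm e^{2\pi\mathrm i\theta}$. Logarithms are natural unless a base is shown. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $r\to\infty$. Constants $C,c>0$ may depend on fixed parameters, but not on $r$.

Images are functions on $\{0,\dots,N-1\}^2$, with inner product $N^{-2}\sum F\overline{F'}$. A dyadic interval $I$ of *scale* $l\in\{0,\dots,r-1\}$ has length $N2^{-l}$. Let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The Haar basis consists of the constant $1$ and, in level $l$, the $3\cdot4^l$ functions

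$$2^lh_I\otimes1_J,\qquad 2^l1_I\otimes h_J,\qquad 2^lh_I\otimes h_J,$$

where $I,J$ have scale $l$. The matrix $U$ maps Haar coefficients to coefficients in the basis $e(\omega\cdot t/N)$, $\omega\in\{-N/2+1,\dots,N/2\}^2$.

Put $|\omega|=\max(|\omega_1|,|\omega_2|)$. The *bands* are $\mathcal B_j=Q_j\setminus Q_{j-1}$, $0\le j<r$, where $Q_j=\{-2^j+1,\dots,2^j\}^2$ and $Q_{-1}=\{0\}$. The zero frequency is always sampled. In this section the other frequencies are included independently, with probabilities

$$p_\omega=\min\{1,K/|\omega|\}. \tag{2.1}$$

### 2.1 A straight edge

Let $\tau$ be the integer nearest to $N/3$. The *edge* is the image $1_{[0,\tau)}\otimes1$. It has $s_l=2^l$ nonzero coefficients in level $l$ and $s=N$ in all, and they are positive.

Under (2.1), band $j$ receives on average order $\min\{4^j,Ks_j\}$ samples. The expected total is $(4+o(1))Ks$ when $1\le K=o(N)$.

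**Theorem 2.1** (Sharp threshold). *Let $x$ be the coefficient vector of the edge, draw $\Omega$ by (2.1), and fix $\kappa>0$.*

*(a) If $\kappa>1/12$ and $K\ge\kappa r^2$, then $x$ is recovered w.h.p.*

*(b) If $K\le\kappa r^2$, then for all fixed $\lambda\in(0,1)$ and $\eta>0$, w.h.p. every minimiser $\hat x$ of (1.1) satisfies*

$$\|\hat x\|_1\le\Big(\lambda+\sqrt{3\kappa(1-\lambda)/\lambda}+\eta\Big)\|x\|_1 .$$

*In particular, taking $\lambda=1/2$, w.h.p. $x$ is not recovered if $\kappa<1/12$.*

The threshold is thus $\frac13sr^2$ samples. Below it the relative $\ell^1$ error is bounded away from zero. If $K=o(r^2)$, then $\|\hat x\|_1/\|x\|_1\to0$ in probability.

### 2.2 The rest of the class

**Theorem 2.2** (Flips). *Modify the coefficient vector of the edge, either by independent uniformly random permutations within the levels, or by independent uniformly random signs. Draw $\Omega$ independently by (2.1). There is a universal constant $C$ such that, if $K\ge Cr$, the modified vector is recovered w.h.p.*

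The edge is a worst case in its class, up to a constant. The second logarithm disappears if we favour the axes. To state this, put $\langle\omega\rangle=\max\{1,\min(|\omega_1|,|\omega_2|)\}$ and consider

$$p_\omega=\min\Big\{1,K\big/\sqrt{|\omega|\langle\omega\rangle}\Big\}, \tag{2.2}$$

which also takes $O(KN)$ samples on average for $K\ge1$.

**Theorem 2.3** (Matching upper bound). *For every $A\ge1$ there is $C_A$ with the following property. Any fixed vector with at most $A2^l$ nonzero entries in each level $l$ is recovered w.h.p. under (2.1) if $K\ge C_Ar^2$, and under (2.2) if $K\ge C_Ar$.*

**Remark 2.4** (The flip test). The test in [14] replaces all nonzero coefficients by one positive constant. Recovery depends only on the sign pattern, so this does not affect the edge or its permutations. For $Cr\le K\le\kappa r^2$ with $\kappa<1/12$, almost every flip in levels is recovered, while the edge itself is not. Random flips can therefore underestimate the sampling rate of a sparsity in levels class by an unbounded factor.

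## 3 Can a better allocation lose a log factor?

One might blame the proportional allocation in (2.1). For a different image, no allocation helps.

**Definition 3.1** (Isotropic scheme). *A sampling scheme is isotropic if it has one of the following forms.*

*(i) For each $j$, independently, $m_j$ frequencies are chosen uniformly from $\mathcal B_j$.*

*(ii) Frequencies are included independently, with $p_\omega$ constant on each band.*

*(iii) Frequencies are included independently, with $p_\omega$ a nonincreasing function of $\|\omega\|_q$ for some $q\in[1,\infty]$.*

Form (i) is the multilevel scheme of [14, Definition 3.1] for these bands.

**Theorem 3.2** (All allocations). *There is $c>0$ and, for each large $r$, a real image whose coefficient vector $x$ has $s\asymp Nr$ nonzero entries, with the following property. For any isotropic scheme with expected size at most $csr^2$, w.h.p. every minimiser of (1.1) satisfies $\|\hat x\|_1\le\frac12\|x\|_1$.*

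**Remark 3.3** (Sharpness). Here $\log s\asymp\log N$. So the total count $s\log s\log N$ of [14, Theorem 3.2] cannot be reduced in order in any general two-dimensional version with isotropic sampling.

The order $sr^2$ is attained by a scheme that ignores the local sparsities. Give each band and the zero frequency equal probability, spread uniformly within the band. By the coherence bound of [11], recalled in (4.7), the rescaled columns of $U$ form a bounded orthonormal system with squared bound $O(r)$. Then $O(sr^2)$ independent draws recover any fixed $s$-sparse vector with probability $0.99$ [8, Theorem 12.20].

By comparison, $O(sr)$ Gaussian measurements recover all $s$-sparse vectors w.h.p. [8, Chapter 9].

## 4 Open problems and proofs

We leave three questions.

(i) **Other edges.** What is the threshold for oblique or curved edges?

(ii) **The worst constant.** Is $1/12$ the largest threshold constant among vectors with $2^l$ nonzero entries in level $l$?

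(iii) **Models with signs.** By Theorems 2.1 and 2.2, the support of a vector does not determine its sampling rate up to constants. Is there a simple model, involving signs, that does?

### 4.1 Tools, and reduction to an axis

Enlarging $\Omega$ preserves recovery and cannot decrease the minimum in (1.1). We also use the following standard facts.

*Certificates* [8, Theorem 4.26]. Let $S=\operatorname{supp}x$. Suppose that $P_\Omega U$ is injective on vectors supported in $S$. If some $q$ in the range of $U^*P_\Omega$ equals $\operatorname{sgn}x$ on $S$ and has modulus less than $1$ elsewhere, then $x$ is recovered.

*Bernstein's inequality.* A sum of independent centred real variables, bounded by $b$ and with total variance at most $\sigma^2$, exceeds $u$ with probability at most $\exp(-u^2/(2\sigma^2+2bu/3))$. For Hermitian $d\times d$ matrices $X_i$, the same bound times $2d$ holds for the norm of the sum, with $\sigma^2=\|\sum\mathbb EX_i^2\|$ [17].

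*Talagrand's inequality* [13]. Let $X_i$ be independent centred vectors with $\|X_i\|_2\le b$ and $\sum\mathbb E|\langle X_i,v\rangle|^2\le\sigma^2$ for all unit $v$. Then $Z=\|\sum X_i\|_2$ exceeds $C(\mathbb EZ+\sigma\sqrt u+bu)$ with probability at most $\mathrm e^{-u}$.

*Summation by parts.* For $k_0\ge1$,

$$\Big|\sum_{k_0<k\le k_1}\frac{e(k\theta)}k\Big|\le\frac C{k_0\operatorname{dist}(\theta,\mathbb Z)}. \tag{4.1}$$

For a mean-zero function $g=\sum a_Ih_I$ on $\mathbb Z_N$, put $\|g\|_H=\sum|a_I|$. The image $h_I\otimes1$ has $2^l$ coefficients equal to $2^{-l}$. Hence $\|g\|_H$ is the $\ell^1$ norm of the coefficients of $g\otimes1$.

Define

$$Dg(t)=g(t-1)-g(t),\qquad\alpha_g(k)=\sum_tDg(t)e(-kt/N),\qquad\Omega_0=\{k\ne0:(k,0)\in\Omega\}.$$

The Fourier coefficients of $g\otimes1$ vanish off the axis $\omega_2=0$. At $(k,0)$, $k\neq0$, the coefficient is a fixed nonzero multiple of $\alpha_g(k)$. So two mean-zero functions give the same samples exactly when their $\alpha$'s agree on $\Omega_0$. We write $p_k$ for $p_{(k,0)}$.

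If $I=[t_I^-,t_I^+)$ has scale $l$ and midpoint $t_I$, then $Dh_I=2\delta_{t_I}-\delta_{t_I^-}-\delta_{t_I^+}$. Writing $\alpha_I=\alpha_{h_I}$, we obtain

$$\alpha_I(k)=4\sin^2(\pi k2^{-l-1})\,e(-kt_I/N),\qquad|\alpha_I(k)|\le C\min\{1,k^24^{-l}\}, \tag{4.2}$$

$$|\alpha_I(k)|^2=6-8\cos(2\pi k2^{-l-1})+2\cos(2\pi k2^{-l}). \tag{4.3}$$

The function $1_{[0,t)}$ has at most one nonzero coefficient $a_I$ per scale. It belongs to the interval with $t$ in its interior and equals $\operatorname{dist}(t,\{t_I^\pm\})/|I|$.

The integer $\tau$ is odd and $|\tau-N/3|=1/3$. Thus

$$1_{[0,\tau)}=\frac\tau N+\sum_{l=0}^{r-1}a_lh_{I_l},\qquad a_l\ge\frac14,\qquad a_l=\frac13+O(2^{l-r}), \tag{4.4}$$

where $I_l$ is the interval of scale $l$ containing $N/3$. That point has relative position $1/3$ or $2/3$ in every $I_l$. We call these intervals the *chain*.

**Lemma 4.1.** *For every $\rho\in\mathbb C^{\Omega_0}$ there is a mean-zero $g$ with $\alpha_g=\rho$ on $\Omega_0$ and $\|g\|_H\le r\|\rho\|_2$.*

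*Proof.* Define $g$ by $Dg(t)=N^{-1}\sum_k\rho_ke(kt/N)$. By Cauchy–Schwarz and Parseval, $\sum_t|Dg(t)|\le\|\rho\|_2$. Up to an additive constant, $g=\sum_tDg(t)1_{[0,t)}$. The coefficients $a_I$ of each indicator sum to at most $r$. □

### 4.2 Imitating fine scales by coarse ones

The next lemma interpolates a fixed vector at random frequencies with a gain of $\sqrt{\log n}$. It is analogous to the $\ell^1$ quotient property of Gaussian matrices [18]. The proof combines two classical devices, Riesz products and a truncated second moment.

**Lemma 4.2.** *For each $\varepsilon\in(0,1)$ there is $\gamma_0>0$ such that the following holds for all large powers of two $n$. Let $M\le n^{\gamma_0}$, fix $b\in\mathbb C^M$, and let $u_1,\dots,u_M$ be independent and uniform in $\mathbb Z_n$. Put*

$$B=(1+\varepsilon)\|b\|_2/\sqrt{\log n}+8\varepsilon^{-1}\|b\|_\infty .$$

*With probability at least $1-n^{-\gamma_0}$ there is $z:\mathbb Z_n\to[0,\infty)$ such that*

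$$\sum_tz_t\le(1+n^{-\gamma_0})B,\qquad\Big|\sum_tz_te(-u_it/n)-b_i\Big|\le n^{-\gamma_0}B\quad(1\le i\le M).$$

*Proof.* Assume $b\ne0$, and put $\beta=b/B$ and $\sigma=\varepsilon/6$. The function

$$R(\theta)=\prod_{i=1}^M\big(1+2\operatorname{Re}(\beta_ie(\theta_i))\big)$$

is a probability density on $(\mathbb R/\mathbb Z)^M$, and $\int R(\theta)e(-\theta_i)\,d\theta=\beta_i$.

For $|v|\le\varepsilon/4$, Taylor's theorem gives

$$(1+v)^{1+\varepsilon}\le1+(1+\varepsilon)v+\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon/4)}v^2 .$$

Since $\|\beta\|_2^2\le(1+\varepsilon)^{-2}\log n$, it follows that

$$\int R^{1+\varepsilon}\le n^{\varepsilon/((1+\varepsilon)(1-\varepsilon/4))}\le n^{\varepsilon(1-2\sigma)}.$$

Hence $\bar R=\min(R,n^{1-\sigma})$ satisfies $\int(R-\bar R)\le n^{-\varepsilon\sigma}$ and $\int\bar R^2\le n^{1-\sigma}$.

Let $Q=\lceil n^{\sigma/10}\rceil$. For odd $t\in\mathbb Z_n$, put $\theta_{t,i}=u_it/n+\zeta_{t,i}$. Here the $\zeta_{t,i}$ are further independent variables with the Fejér density, so that $\mathbb Ee(a\zeta_{t,i})=(1-|a|/Q)_+$.

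Computing Fourier coefficients shows that each vector $\theta_t$ is uniform. It also shows that $\theta_t$ and $\theta_{t'}$ are independent unless

$$at+a't'\equiv0\pmod n\quad\text{for some }(a,a')\ne(0,0)\text{ with }|a|,|a'|<Q.$$

Such a relation has $a'\ne0$. For given $t,a,a'$ it has fewer than $Q$ solutions $t'$, so each $t$ has at most $4Q^3$ exceptional partners. Consequently, whenever $|\phi|\le\bar R$,

$$\operatorname{Var}\Big(\frac2n\sum_{t\text{ odd}}\phi(\theta_t)\Big)\le8Q^3n^{-\sigma}\le n^{-\sigma/2}.$$

Set $z_t=2B\bar R(\theta_t)/n$ for odd $t$, and $z_t=0$ otherwise. The $i$th factor of $R$ is at most $2$. The other factors have mean one and are independent of each other and of $\zeta_{t,i}$. Therefore

$$\mathbb E\sum_tz_t|e(\zeta_{t,i})-1|\le2B\sqrt{2/Q}.$$

Combining these estimates, with $\phi=\bar R\,e(-\theta_i)$, gives

$$\mathbb E\Big|\sum_tz_te(-u_it/n)-b_i\Big|\le B\big(n^{-\varepsilon\sigma}+n^{-\sigma/4}+3n^{-\sigma/20}\big)\le5Bn^{-\varepsilon\sigma/20}.$$

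Taking $\phi=\bar R$ gives the same bound for $\mathbb E|\sum z_t-B|$. Markov's inequality and a union bound finish the proof, with $\gamma_0=\varepsilon\sigma/100$. □

**Proposition 4.3.** *For $\lambda\in(0,1)$ and $\eta>0$ there is $\gamma\in(0,1/100)$ with the following property. Put $T=\lfloor\gamma r\rfloor$. Let $I_*$ be a dyadic interval of scale $l_*\ge\lambda r$, and let $y$ be a linear combination of the $h_I$ with $I\subseteq I_*$. Let each $k\ne0$ belong to $\Omega_0$ independently with probability $p_k$. Suppose that, for constants $C_0,V>0$ and all large $r$:*

*(i) $\|y\|_H\le r$ and $|\alpha_y(k)|\le C_0$;*

*(ii) $p_k\le2^{3T}\max(|k|,2^{l_*})/k^2$ and $p_k|\alpha_y(k)|^2\le r^4/\max(|k|,2^{l_*})$;*

*(iii) $p_{k'}\le(1+|k-k'|/|k'|)p_k$ whenever $(k,0)$ and $(k',0)$ lie in the same band;*

*(iv) $\sum_kp_k|\alpha_y(k)|^2\le(V+o(1))r^3$.*

*Then w.h.p. there is a mean-zero $g$ with $\alpha_g=\alpha_y$ on $\Omega_0$ and*

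$$\|g\|_H\le(1+\eta)\,r\sqrt{V/(6\lambda\log2)}.$$

*Proof.* Choose $\varepsilon$, and then $\gamma$, so small that

$$(1+\varepsilon)\sqrt{\frac{6\lambda}{(6-\varepsilon)(\lambda-7\gamma)}}<1+\eta,\qquad12\gamma<\lambda,\qquad8\gamma\le\gamma_0(\lambda-7\gamma),$$

where $\gamma_0$ comes from Lemma 4.2. Put $n=2^{l_*-7T}$, so that $2^{8T}\le n^{\gamma_0}$.

*Step 1: uniform residues.* Call $k$ *low* if $-2^{l_*-4T}<k\le2^{l_*-4T}$, and *high* otherwise. The high frequencies split into blocks $(qn-n,qn]$, each contained in one band. Let $k^\circ$ be the right endpoint of the block of $k$.

By (ii) and (iii), on every block $p_k=o(1)$ and $p_k$ varies by a factor $1+o(1)$, uniformly. Select each high $k$ independently a Poisson number of times, with mean

$$\mu_k=-\log\big(1-\max_{k'\text{ in the block of }k}p_{k'}\big)=(1+o(1))p_k .$$

We may couple this selection so that it contains all high frequencies of $\Omega_0$. List it, with multiplicity, as $k_1,\dots,k_M$.

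Given the number of selections in each block, we may regard the $k_i$ as independent and uniform in their blocks. Their residues modulo $n$ are then independent and uniform. By (ii), $\mathbb EM\le C2^{7T}$, so $M\le2^{8T}$ w.h.p.

*Step 2: the coarse wavelets.* For each of the $T$ scales $l_*-2T<l\le l_*-T$, let $J_l$ be the interval of scale $l$ containing $I_*$. Let $t_*$ be the left endpoint of $I_*$, and put

$$Y(k)=e(kt_*/N)\alpha_y(k),\qquad A_l(k)=e(kt_*/N)\alpha_{J_l}(k),\qquad W(k)=\sum_l|A_l(k)|^2 .$$

All the jumps involved lie within $N2^{2T-l_*}$ of $t_*$, and those of $y$ lie within $N2^{-l_*}$. Differentiating in $k$ and using (i) gives

$$|Y(k)-Y(k^\circ)|+|A_l(k)-A_l(k^\circ)|\le C2^{-5T}. \tag{4.5}$$

Call a high $k$ *regular* if $W(k^\circ)\ge(6-\varepsilon)T$. We show that the others are negligible. Put $P=2^{l_*-T+1}$ and $\Lambda(k)=\sum_{i=0}^{T-1}\cos(2\pi2^ik/P)$. By (4.3), $W\ge6T-6\Lambda-4$. So for large $r$, every irregular $k$ has $\Lambda(k)>\varepsilon T/7$.

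No nonempty signed sum of distinct numbers among $1,2,\dots,2^{T-1}$ vanishes modulo $P$. Thus $\prod_i(1+v\cos(2\pi2^ik/P))$ has average one over a period. For $0<v\le1/2$, the average of $\mathrm e^{v\Lambda}$ is therefore at most $\mathrm e^{v^2T}$. It follows that the irregular frequencies lie in a $P$-periodic set of density at most $\mathrm e^{-cT}$. Since $P\le2^{l_*}$, condition (ii) gives

$$\mathbb E\sum_{k_i\text{ irregular}}|Y(k_i)|^2\le Cr^5\mathrm e^{-cT}\to0 . \tag{4.6}$$

*Step 3: the imitation.* Let $Z=\sum_i|Y(k_i^\circ)|^2$. By (iv) and (4.5), $\mathbb EZ\le(V+o(1))r^3$. Also $\operatorname{Var}Z\le C_0^2\,\mathbb EZ$. Hence $Z\le(V+o(1))r^3$ w.h.p.

Condition on block counts for which the bounds on $M$ and $Z$ hold. Define

$$b_{l,i}=Y(k_i^\circ)\overline{A_l(k_i^\circ)}/W(k_i^\circ)$$

if $k_i$ is regular, and $b_{l,i}=0$ otherwise. These numbers are determined by the block counts, and

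$$|b_{l,i}|\le C/T,\qquad\sum_l\|b_l\|_2\le\Big(T\sum_l\|b_l\|_2^2\Big)^{1/2}\le\sqrt{Z/(6-\varepsilon)} .$$

Apply Lemma 4.2 to each $b_l$, with $u_i=k_i\bmod n$. W.h.p. all $T$ applications succeed and give vectors $z^{(l)}$. Set

$$g_1=\sum_l\sum_{t\in\mathbb Z_n}z^{(l)}_th_{J_l+tN/n}.$$

The translates, taken modulo $N$, are dyadic intervals. Therefore

$$\|g_1\|_H\le(1+\varepsilon+o(1))\sqrt{\frac Z{(6-\varepsilon)\log n}}+C .$$

By the choice of $\varepsilon$ and $\gamma$, this is smaller than the asserted bound by at least $cr$.

*Step 4: the residual.* Let $\rho=\alpha_y-\alpha_{g_1}$. Then

$$e(kt_*/N)\rho(k)=Y(k)-\sum_lA_l(k)\sum_tz_t^{(l)}e(-kt/n).$$

By (4.5) and Lemma 4.2,

$$|\rho(k_i)|\le|Y(k_i)|1_{\{k_i\text{ irregular}\}}+C2^{-5T}+Cr2^{-8T}.$$

With (4.6) and $M\le2^{8T}$, this gives $\sum_i|\rho(k_i)|^2=o(1)$ w.h.p.

For low $k$, (4.2) gives $|\rho(k)|\le Crk^24^{2T-l_*}$. By (ii), $\sum_{k\text{ low}}p_kk^4\le C2^{4l_*-9T}$. By Markov's inequality, the low frequencies of $\Omega_0$ contribute at most $r^32^{-T}$ to $\sum|\rho(k)|^2$, w.h.p.

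Lemma 4.1 now removes the residual on $\Omega_0$ at cost $o(r)$. □

### 4.3 Proofs of Theorems 2.1(b) and 3.2

*Proof of Theorem 2.1(b).* Put $l_*=\lceil\lambda r\rceil$, $I_*=I_{l_*}$ and $L=\lceil\sqrt r\rceil$. In the notation of (4.4), let

$$y=\frac1L\sum_{j=l_*}^{l_*+L-1}\ \sum_{l\ge j}a_lh_{I_l}.$$

Its coefficients lie between $0$ and $a_l$, and $\|y\|_H=(1-\lambda)r/3+o(r)$.

The inner sum is $1_{[0,\tau)}$ minus its averages at scale $j$. Applying $D$ to it gives $\delta_\tau$ minus a probability measure on the endpoints of $I_j$. These endpoints are at distance $|I_j|/3$ or $2|I_j|/3$ from $N/3$, so a point is an endpoint for at most two values of $j$. Hence $Dy=\delta_\tau-\nu$, where $\nu$ is a probability measure with $\sum_t\nu(t)^2\le2/L$.

The atoms of $Dy$ are at least $cN2^{-l_*-L}$ apart. Also $|\alpha_y(k)|\le C\min\{1,k^24^{-l_*}\}$. Conditions (i)–(iii) of Proposition 4.3 follow from this bound and (2.1).

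For (iv), consider $\sum_k|\alpha_y(k)|^2/|k|$. The frequencies $|k|\le2^{l_*+L}$ contribute $O(L)$. For the others, expand the square. The off-diagonal terms contribute $O(1)$ by (4.1), and the diagonal terms at most $2(1+2/L)(r-l_*)\log2$. So (iv) holds with $V=2\kappa(1-\lambda)\log2$.

Let $g$ be given by the proposition. The image $(1_{[0,\tau)}-y+g)\otimes1$ has the same samples as the edge. Its coefficients have $\ell^1$ norm at most

$$\|x\|_1-\|y\|_H+\|g\|_H\le\frac r3\Big(\lambda+(1+\eta)\sqrt{3\kappa(1-\lambda)/\lambda}+o(1)\Big).$$

Since $\|x\|_1=r/3+O(1)$ and $\eta$ is arbitrary, the result follows. □

*Proof of Theorem 3.2.* We first reduce to schemes of form (ii) in Definition 3.1.

For form (i), include each frequency of $\mathcal B_j$ with probability $\min\{1,2(m_j+r)/|\mathcal B_j|\}$. By Chernoff's bound, w.h.p. every band receives at least $m_j$ frequencies, and we choose $m_j$ of them uniformly.

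For form (iii), replace $p_\omega$ by its maximum on the band. For $j\ge2$ the maximum on $\mathcal B_j$ is at most the minimum on $\mathcal B_{j-2}$.

In both cases an expected size $m$ becomes $O(m+r^2)$, which only changes $c$.

Take $\gamma$ and $T$ from Proposition 4.3 with $\lambda=1/2$ and $\eta=1$. Let $I_{l,0},I_{l,1},\dots$ be the intervals of scale $l$, from left to right. Let $\varepsilon_i=\pm1$ be the Rudin–Shapiro signs, which satisfy $|\sum_{i<2^d}\varepsilon_ie(i\theta)|\le2^{(d+1)/2}$ for all $\theta$ [15]. The image is $y\otimes1$, where

$$y=\sum_{l=r-T}^{r-1}2^{l-r}\sum_{i<2^{r-l}}\varepsilon_ih_{I_{l,i}} .$$

It has $N$ nonzero coefficients in each of $T$ levels. Thus $s=TN$ and $\|x\|_1=T$.

The function $y$ is supported in $I_*=[0,4^T)$, which has scale $l_*=r-2T$. By (4.2),

$$|\alpha_y(k)|\le C\sum_{l=r-T}^{r-1}2^{(l-r)/2}\min\{1,k^24^{-l}\}\le C\sqrt{|k|/N}\,\min\{1,|k|2^{T-r}\}^{3/2}.$$

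Let $\pi_j$ be the sampling probability on $\mathcal B_j$. Then $\sum_j\pi_j4^j\le cNr^3$, and in particular $p_k\le cNr^3/k^2$. Conditions (i)–(iii) of the proposition follow. Moreover,

$$\sum_kp_k|\alpha_y(k)|^2\le\frac CN\sum_j\pi_j4^j\le Ccr^3 .$$

So w.h.p. there is a feasible vector of norm at most $C\sqrt c\,r$, with $C$ independent of $c$. This is at most $T/2$ when $c$ is small. □

### 4.4 Proofs of Theorems 2.2 and 2.3

At scale $l$, the normalised one-dimensional Fourier coefficients of $1_I$ and $h_I$ are at most $\min\{2^{-l},C/|k|\}$. Those of $h_I$ are also at most $C|k|4^{-l}$. Taking products gives, for $\omega\ne0$ and $i$ in level $l$ (compare [11]),

$$|U_{\omega i}|\le C\min\Big\{\frac1{|\omega|},\ \frac{2^l}{|\omega|\langle\omega\rangle},\ \frac{|\omega|}{4^l}\Big\}. \tag{4.7}$$

Throughout this subsection, $S$ has at most $A2^l$ indices in level $l$, and constants may depend on $A$. Let $u_\omega^*$ be row $\omega$ of $U$. By (4.7), $\|u_{\omega,S}\|_2^2\le C/|\omega|$ for $\omega\neq 0$. Put

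$$\xi_\omega=p_\omega^{-1}1_{\{\omega\in\Omega\}}-1,\qquad\Gamma=I+\sum_\omega\xi_\omega u_\omega u_\omega^* .$$

The range of $\Gamma$ lies in that of $U^*P_\Omega$. The row and column of $\Gamma-I$ belonging to the constant function vanish.

Under (2.1), $\xi_\omega=0$ for $|\omega|\le K$. Both $|\xi_\omega|$ and $\mathbb E\xi_\omega^2$ are at most $|\omega|/K$.

**Lemma 4.4.** *Under (2.1) with $K\ge C_Ar$, with probability at least $1-1/N$, we have $\|\Gamma_{SS}^{-1}\|\le2$ and $\|\Gamma_{Si}\|_2\le CK^{-1/2}$ for all $i\notin S$. In particular, $P_\Omega U$ is injective on vectors supported in $S$.*

*Proof.* For $\Gamma_{SS}-I$, the matrix Bernstein parameters $b$ and $\sigma^2$ are at most $C/K$. Its norm therefore exceeds $1/2$ with probability at most $2|S|\mathrm e^{-cK}$.

For $\Gamma_{Si}=\sum_\omega\xi_\omega u_{\omega,S}U_{\omega i}$, unitarity and (4.7) give

$$\mathbb E\|\Gamma_{Si}\|_2^2\le C/K,\qquad b\le CK^{-3/2},\qquad\sigma^2\le CK^{-2}.$$

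Apply Talagrand's inequality with $u=K$ and take a union bound. □

*Proof of Theorem 2.2.* For random signs we follow [6] and [1]. Let $\varsigma$ be a random sign vector on $S$, and put $q=\Gamma_{\cdot S}\Gamma_{SS}^{-1}\varsigma$. Then $q_S=\varsigma$. On the event of Lemma 4.4, Hoeffding's inequality gives $\mathbb P(|q_i|\ge1)\le4\mathrm e^{-cK}$ for $i\notin S$. So for $K\ge Cr$, recovery fails with probability at most $2/N$, uniformly in $S$.

For permutations we remove the random signs as in [4]. Suppose that $x$ is recovered and $x_i'=\lambda_ix_i$ with $0\le\lambda_i\le1$. For nonzero $h\in\ker P_\Omega U$,

$$\|x'+h\|_1\ge\|x+h\|_1-\|x-x'\|_1>\|x'\|_1 .$$

Hence $x'$ and its multiples are recovered.

Now take the constant function and $3\cdot2^l$ uniformly random positions in each level $l$, and give them random signs. With probability at least $\frac12\prod_{l\ge0}(1-\mathrm e^{-2^l/6})>0$, the constant has a plus sign and every level has at least $2^l$ plus signs.

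Condition on this event. Keep the constant and $2^l$ uniformly chosen positive positions in each level. The resulting sign pattern has the law of that of the permuted edge. Its failure probability is therefore $O(1/N)$. □

*Proof of Theorem 2.3.* We use the golfing scheme of [9, 5]. Put $\Theta=r$ for (2.1) and $\Theta=1$ for (2.2).

Let $S=\operatorname{supp}x$. For $v$ supported in $S$, let $\|v\|_{(l)}$ be $2^{-l/2}$ times the $\ell^2$ norm of its part in level $l$. Put $\|v\|_*=\max_l\|v\|_{(l)}$.

A unit-norm image with spectrum in $Q_j$ has discrete gradient of norm at most $C2^j/N$. By Poincaré's inequality on dyadic squares, its coefficients in level $l$ have norm at most $C\min\{1,2^{j-l}\}$. By duality and Cauchy–Schwarz,

$$2^{-j}\|P_{\mathcal B_j}Uv\|_2^2\le C\sum_l2^{-|j-l|/2}\|v\|_{(l)}^2 .$$

Let $\omega\in\mathcal B_j$ and let $i$ lie in level $l$. By (4.7), $|U_{\omega i}|^2\,\mathbb E\xi_\omega^2$ is at most $C2^{-j}/K$ under (2.1), and at most $C2^{-j-|j-l|/2}/K$ under (2.2). Hence there are weights $w_{ll'}\ge0$ such that

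$$\mathbb E|((\Gamma-I)v)_i|^2\le\frac1K\sum_{l'}w_{ll'}\|v\|_{(l')}^2,\qquad\sum_{l'}w_{ll'}\le C\Theta . \tag{4.8}$$

Also $|(Uv)_\omega|\le C\|v\|_*$ for $\omega\ne0$, by (4.7). Each summand of $((\Gamma-I)v)_i$ is therefore at most $C\|v\|_*/K$. By Bernstein's inequality, with probability at least $1-1/N$,

$$\|(\Gamma-I)v\|_\infty\le C\big(\sqrt{\Theta r/K}+r/K\big)\|v\|_* . \tag{4.9}$$

Take independent sample sets with parameters $K_a=C_1\Theta(1+r2^{-a})$, $a=1,\dots,r$, and matrices $\Gamma^{(a)}$. Take one more set as in Lemma 4.4. The parameters sum to $O(\Theta r)$, so all these sets can be coupled to lie in $\Omega$. Define

$$v_0=\operatorname{sgn}x,\qquad v_a=(I-\Gamma^{(a)})_{SS}\,v_{a-1},\qquad q=\sum_{a=1}^r\Gamma^{(a)}v_{a-1}.$$

W.h.p. (4.9) holds at every step, with right side at most $CC_1^{-1/2}2^a\|v_{a-1}\|_*$.

We claim that, for large $C_1$, w.h.p. $\|v_a\|_*^2\le A16^{-a}$ for all $a$. This is clear for $a=0$ and follows from (4.9) for $a=1$. For $a\ge2$, iterating (4.8) gives

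$$\max_l\mathbb E\|v_a\|_{(l)}^2\le A32^{-a}\prod_{i\le a}(1+r2^{-i})^{-1}\le8Ar^{-2}32^{-a}.$$

Markov's inequality, summed over $l$ and $a$, proves the claim.

Thus $|q_i|\le CC_1^{-1/2}\le1/2$ off $S$, while $q_S=v_0-v_r$ and $\|v_r\|_2^2\le A8^{-r}$. Add $\Gamma_{\cdot S}\Gamma_{SS}^{-1}v_r$, formed from the last sample set. By Lemma 4.4, the sum is a certificate. □

### 4.5 Proof of Theorem 2.1(a)

We may assume $K=\kappa r^2$. Injectivity on the support follows from Lemma 4.4. For $G(t)=\sum_k\hat G(k)e(kt/N)$, put

$$\Delta_IG=2G(t_I)-G(t_I^-)-G(t_I^+)=\sum_{k\ne0}\hat G(k)\overline{\alpha_I(k)} .$$

It suffices to find $G$, with spectrum in $\Omega_0$, such that

$$\Delta_IG=1\ \text{ on the chain},\qquad|\Delta_IG|<1\ \text{ off the chain}. \tag{4.10}$$

To see this, let $F_1$ be the average of an image $F$ over its second variable. The functional $F\mapsto\operatorname{mean}(F)+\sum_t\overline{G(t)}DF_1(t)$ depends only on the samples. It equals $1$ on the constant, $\overline{\Delta_IG}$ on $2^lh_I\otimes1_J$, and $0$ on the other basis functions. So it defines a certificate.

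For any $G$, let $\tilde G$ have Fourier coefficients $p_k^{-1}\hat G(k)$ on $\Omega_0$ and $0$ elsewhere. Writing $\xi_k=\xi_{(k,0)}$, we have

$$\Delta_I\tilde G=\Delta_IG+X_I(G),\qquad X_I(G)=\sum_{k\ne0}\xi_k\hat G(k)\overline{\alpha_I(k)} .$$

*Step 1: a logarithmic certificate.* Define

$$G_0(t)=\frac1{\log8}\Big(\log\frac N{|t-N/3|}+\frac tN\log2\Big),\qquad0\le t\le N .$$

Then $G_0(0)=G_0(N)$, so $G_0$ is a function on $\mathbb Z_N$. On the chain,

$$\Delta_IG_0=\frac1{\log8}\log\frac{(1/3)(2/3)}{(1/6)^2}=1 .$$

Off the chain, $d_I=|t_I-N/3|$ is at least $5|I|/6$, and

$$|\Delta_IG_0|=\frac{|\log(1-|I|^2/(4d_I^2))|}{\log8}\le\min\Big\{\frac14,\ \frac{C|I|^2}{d_I^2}\Big\}. \tag{4.11}$$

In the variable $u=t/N$, the function $G_0\log8$ is the sum of

$$-\log|2\sin\pi(u-\tfrac13)|=\sum_{j\ne0}\frac{e(j(u-1/3))}{2|j|}$$

and a smooth function on $[0,1]$ with equal endpoint values. The smooth part has Fourier coefficients $O(j^{-2})$. For the first part, the terms with $j\equiv k\pmod N$ and $j\ne k$ contribute $O(1/N)$ to $\hat G_0(k)$. This follows by summation by parts, because $e(N/3)$ is a primitive cube root of unity. Hence

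$$\hat G_0(k)=\frac{e(-k/3)}{2|k|\log8}+O(k^{-2}+N^{-1}). \tag{4.12}$$

*Step 2: its fluctuations.* Put $v_k=\hat G_0(k)\overline{\alpha_I(k)}$. The summands of $X_I(G_0)$ are at most $C/K$, and $\mathbb E|X_I(G_0)|^2\le Cr/K$.

For $I$ of scale $l\ge1$ we need the more precise estimates

$$\sum_k|k||v_k|^2=\frac{r-l}{3\log2}+O(1),\qquad\sum_k|k|v_k^2=O(1).$$

The error term in (4.12) and the frequencies $|k|\le2^l$ contribute $O(1)$ to both sums. For the rest, insert (4.3).

In the first sum, the constant $6$ gives the main term, and the cosines give $O(1)$ by (4.1). In the second sum, every exponential has the form $e(k\theta)$ with $\theta\in-\frac23+2^{-l-1}\mathbb Z$. Such a $\theta$ is at distance at least $2^{-l-1}/3$ from $\mathbb Z$, so (4.1) applies to every term.

For $|\zeta|=1$ we have $2(\operatorname{Re}\zeta v)^2=|v|^2+\operatorname{Re}\zeta^2v^2$. The variance of $\operatorname{Re}\zeta X_I(G_0)$ is therefore at most $(r-l+C)/(6K\log2)$. Bernstein's inequality gives, for some constant $C_2$ and all $0<u\le1$,

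$$\mathbb P\big(\operatorname{Re}\zeta X_I(G_0)>u\big)\le2^{-3\kappa u^2r^2/(r-l+C_2)} . \tag{4.13}$$

Choose $u<u'<1$ with $12\kappa u^2>1$. There are $2^l$ intervals of scale $l$, and $l(r-l+C_2)\le(r+C_2)^2/4$. So $2^l$ times the right side of (4.13) is at most $2^{-cr}$. A union bound over the intervals and over finitely many directions $\zeta$ shows that w.h.p. $|X_I(G_0)|\le u'$ for all $I$ off the chain.

By (4.11), only $O(r)$ intervals off the chain have $|\Delta_IG_0|>(1-u')/2$. By (4.13), w.h.p. all of these have $|X_I(G_0)|\le1/4$. Therefore, w.h.p.,

$$|\Delta_I\tilde G_0|\le(1+u')/2<1\quad\text{for all }I\text{ off the chain}. \tag{4.14}$$

*Step 3: exact values on the chain.* Let $H_l$ be the tent function on $I_l$ of height $1/2$. Then $\Delta_IH_l$ is $1$ for $I=I_l$ and $0$ for every other $I$. Also $|\hat H_l(k)|\le C\min\{2^{-l},2^lk^{-2}\}$. Together with (4.2), this shows that the matrix $\Xi_{jl}=X_{I_j}(H_l)$ satisfies

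$$\mathbb E|\Xi_{jl}|^2\le CK^{-1}\min\{1,4^{l-j}\}.$$

Put $w_l=(\log r)^{l/r}$. Then

$$\mathbb E\sum_{j,l}|w_j\Xi_{jl}/w_l|^2\le\frac{Cr}K\cdot\frac r{\log\log r}\to0 .$$

Hence w.h.p. $I+\Xi$ is invertible, with $\|(I+\Xi)^{-1}\|\le2\log r$.

The vector $\chi=(X_{I_j}(G_0))_j$ has $\mathbb E\|\chi\|_2^2\le Cr^2/K=O(1)$. So $d=-(I+\Xi)^{-1}\chi$ satisfies $\|d\|_2\le\log^2r$ w.h.p. The function

$$G=\tilde G_0+\sum_ld_l\tilde H_l$$

has $\Delta_IG=1$ on the chain.

It remains to bound the effect of this correction off the chain. Fix a unit vector $a\in\mathbb C^r$ and put $H=\sum_la_lH_l$. For $(k,0)\in\mathcal B_j$,

$$|k||\hat H(k)|\le C\sum_l2^{-|j-l|}|a_l| .$$

It follows that $X_I(H)$ has variance at most $C/K$ and summands at most $C/K$. Apply Bernstein's inequality, with a union bound over all $I$ and over a $\frac12$-net of the unit sphere of size at most $5^{2r}$. W.h.p.,

$$\Big|X_I\Big(\sum_la_lH_l\Big)\Big|\le Cr^{-1/2}\|a\|_2\quad\text{for all }I\text{ and all }a\in\mathbb C^r .$$

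Taking $a=d$ shows that the correction changes each $\Delta_I$ off the chain by $O(r^{-1/2}\log^2r)$. With (4.14), this proves (4.10). □
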